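\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\cut}{\mathbf{cut}}
\newcommand{\vol}{\mathbf{vol}}
\newcommand{\gap}{\mathbf{gap}}
\newcommand{\OR}{\mathcal{O}_R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Warm Starts for Flow-Based Local Clustering\\ with Changing Seeds and Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flow-based clustering methods solve long sequences of closely related minimum $s$-$t$ cut problems, and in practice they rely on warm starts. In the worst case, the OMv conjecture implies that an exact minimum $s$-$t$ cut cannot be maintained in subpolynomial time per change. We show that one random number removes this obstacle. If the parameter that charges for the volume of the source side is drawn once from an interval of length $\sigma$, then the exact minimum cut of any directed network can be maintained in expected amortized time $m^{o(1)}(1+1/\sigma)$ per unit change. The changes may be any oblivious sequence of increases and decreases, and the dependence on $\sigma$ is optimal under OMv. We then make the method strongly local. For a randomly perturbed locality parameter, it maintains the exact solution of the cut objective of Veldt, Klymko, and Gleich as seeds, penalties, and edges change, in time independent of the size of the graph. When all seeds are strict it also maintains the set of minimum seed-penalized conductance.
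\end{abstract}

\section{Introduction}
In seeded graph clustering one is given a few nodes of a large graph and asked for a well-separated cluster around them. Flow-based methods answer by solving minimum $s$-$t$ cut problems that are biased towards the seeds~\cite{AL08,OZ14,VGM16}. The \alg{FlowSeed} method of Veldt, Klymko, and Gleich~\cite{VKG} also lets a user require that certain seeds be kept, and put a price on dropping the others.

Seeds and prices record what the user currently knows, and this changes. Labels arrive, mistakes are withdrawn, and the graph gains and loses edges. The usual response to a small change in a cut problem is a warm start from the previous flow. \alg{FlowSeed} uses one between its consecutive cut problems, and interactive image segmentation has long depended on the same idea~\cite{BJ01,KT07}.

Theory gives little support to this practice. One changed edge can force a search through the whole residual network, and under the online matrix-vector (OMv) conjecture every exact algorithm needs polynomial time per update~\cite{HKNS15}. The hard instances, however, get to choose their terminal capacities. In clustering, these capacities are set by a locality parameter whose precise value does not matter: a user who picks $0.1$ would be equally content with $0.103$. We ask whether a sequence of updates can be hard for many values of this parameter at once.

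\paragraph{Our Contributions}
We show that it cannot. Our first result (Theorem~\ref{thm:main}) concerns general directed networks in which each node pays $\lambda$ times its degree, or any larger weight, for joining the source side. If $\lambda$ is drawn once from an interval of length $\sigma$, we maintain the exact minimum cut in expected amortized time $m^{o(1)}(1+\Delta/\sigma)$ for an update of size $\Delta$, where $m$ is the size of the network. The network and the updates are arbitrary, provided they are chosen without knowledge of $\lambda$. There is no restriction on the value of the cut. Under OMv both the random choice and the factor $1/\sigma$ are necessary (Theorem~\ref{thm:lower}).

Our second result (Theorem~\ref{thm:local}) is a strongly-local version for the cut objective of \alg{FlowSeed}, with ratio parameter $\alpha$ and locality parameter $\eps$. After a relative perturbation of at most $\sigma$, an edge update costs about $1/(\sigma\alpha\eps)$, and adding, removing, or repricing a seed $r$ costs about $d_r/(\sigma\alpha\eps)$. Up to a subpolynomial factor, these costs do not grow even with the size of the cluster.

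Our third result (Theorem~\ref{thm:ratio}) maintains the exact minimizer of seed-penalized conductance itself when all seeds are strict. Seed inclusion plays an algorithmic role here. For ordinary local conductance, the optimal set always ties with the empty set in the final cut problem, and ties are what make updates expensive. Strict seeds remove this tie.

All three results come from one observation about interior point methods. At an approximately central flow, the cost of absorbing a unit of supply at a node is at most $O(\log m)$ divided by the distance from $\lambda$ to the parameter at which that node changes sides. The average of this quantity over $\lambda$ is $O(\log^2 m/\sigma)$. Our algorithms use the min-ratio cycle data structure of Chen et al.~\cite{CKLMP24}, so the results are asymptotic. They make no claim about push-relabel codes.

\section{Background and Related Work}
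We first fix notation and state the one data structure we import. For a vector $x$ indexed by nodes we write $x(S)=\sum_{v\in S}x_v$. Arithmetic operations have unit cost. A sequence of updates is \emph{oblivious} if it does not depend on the random choice of the parameter. It is still revealed to the algorithm one update at a time.

\subsection{Seed-Penalized Conductance}
Let $G$ be a simple undirected graph without isolated nodes, given by its degrees $d_v$ and adjacency lists. Let $\vol(S)=d(S)$, and let $\cut(S)$ count the edges leaving $S$. Veldt et al.~\cite{VKG} take a seed set $R$, strict seeds $R_s\subseteq R$, penalties $p_r\ge0$, and a locality parameter $\eps$. Their overlap score can be written as
\[
\OR(S)=\vol(R)-\eps\,\vol(S\setminus R)-\sum_{r\in R\setminus S}(1+p_r)d_r .
\]
The seed-penalized conductance is $\pi_R(S)=\cut(S)/\OR(S)$ if $R_s\subseteq S$ and $\OR(S)>0$, and is infinite otherwise. They minimize it by solving, for several $\alpha\in(0,1]$, the cut objective
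\begin{equation}\label{eq:flowseed}
\min_{S\supseteq R_s}\ \cut(S)-\alpha\,\OR(S).
\end{equation}
A minimizer of~\eqref{eq:flowseed} has $\pi_R(S)<\alpha$ whenever any set does. Their algorithm takes time polynomial in $\vol(R)$ and $1/\eps$.

\subsection{Parametric Cuts and Margins}\label{sec:param}
We work with a more general problem. In a \emph{network}, each edge $\{u,v\}$ consists of two arcs with integer capacities $c_{uv},c_{vu}\ge0$. The edge is \emph{live} if either is positive. Each node has a real supply $b_v$ and a weight $w_v$, which is at least $1$ and at least the number of live edges at $v$. For a parameter $\lambda$ put $\beta_v=b_v-\lambda w_v$ and
\[
F_\lambda(S)=\cut(S)-\beta(S),\qquad \cut(S)=\sum_{u\in S,\,v\notin S}c_{uv}.
\]
Minimizing $F_\lambda$ is the minimum $s$-$t$ cut problem in which $v$ has a source arc of capacity $\beta_v$ if $\beta_v>0$, and a sink arc of capacity $-\beta_v$ otherwise.

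The minimizers are nested~\cite{GGT89}. By submodularity and $w>0$, if $\lambda<\lambda'$ then every minimizer of $F_{\lambda'}$ lies inside every minimizer of $F_\lambda$. So each node has a \emph{threshold} $\tau_v$: it belongs to all minimizers for $\lambda<\tau_v$ and to none for $\lambda>\tau_v$. By continuity, $F_{\tau_v}$ has a minimizer that contains $v$ and one that does not. The \emph{margin} of $v$ is $\mu_v=|\lambda-\tau_v|$.

A \emph{node update} changes $b_v$ and $w_v$ at one node. An \emph{arc update} changes one capacity, possibly on a new edge. A \emph{shift} changes $\lambda$, and is needed only in Section~\ref{sec:ratio}. We spread the $i$th update over the times $t\in[i-1,i]$ by linear interpolation. Thresholds and margins are then defined at every real $t$, and the condition on the weights holds throughout.

We let $N\ge2$ bound the number of nodes, the number of edges ever present, and the number of updates. All input numbers have magnitude $N^{O(1)}$, and $W=N^{O(1)}$ bounds $w(V)$. We assume that such bounds are known. Otherwise one doubles a guess and replays the updates.

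\subsection{Dynamic Min-Ratio Cycles}
Consider a multigraph with $O(N)$ nodes and oriented edges. Each edge has a length $\ell_e>0$ and a gradient $\gamma_e$, where $\ell_e$, $1/\ell_e$, and $|\gamma_e|$ are at most $N^{O(1)}$. For a real circulation $q$, whose entries may have either sign, put $\|q\|_\ell=\sum_e\ell_e|q_e|$.

\begin{theorem}[Chen, Kyng, Liu, Meierhans, and Probst Gutenberg~\cite{CKLMP24}]\label{thm:solver}
There is a $\kappa=N^{-o(1)}\le1$ such that, for $\delta=\kappa/100$, a deterministic data structure stores a circulation and supports the following in amortized time $N^{o(1)}$, after initialization in time $N^{1+o(1)}$.
\begin{itemize}
\item Insert an edge; read the flow on an edge and reset its length and gradient; or return the cost of the circulation under fixed edge costs.
\item \alg{ApplyCycle}: either certify that $\gamma^Tq\ge-\|q\|_\ell/10$ for all circulations $q$, or add a circulation $q$ with $\gamma^Tq=-\kappa\delta$ and $\|q\|_\ell\le\delta$. In the second case, report a set of edges that includes every $e$ whose flow has moved by more than $\delta/\ell_e$ since it was last read.
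\end{itemize}
\end{theorem}

This is the solver of~\cite[Section 3, Definition 3.7]{CKLMP24} with step size $\kappa\delta$ and accuracy $\delta$. We will reset edges of our own choosing as well as reported ones. The underlying min-ratio cycle structure is fully dynamic and permits this, and the flow on such an edge is read from its dynamic trees in the same way as for a reported edge.

\subsection{Dynamic Cuts and Warm Starts}
After a unit update, an exact minimum cut with integer capacities can be restored by augmenting paths in linear time. Recomputing it takes almost-linear time~\cite{CKLPPS22}, and a recent preprint gives near-linear time~\cite{NL26}. Warm starts for push-relabel have guarantees when the terminal capacities move monotonically~\cite{GGT89}, and in terms of the error of a predicted flow~\cite{DVW24}, but these bounds are polynomial in the size of the network. Subpolynomial update times are known for thresholded or approximate flow when edges are only inserted or only deleted~\cite{CKLMP24,BCK24}, and for $n^{o(1)}$-approximate cuts in fully dynamic undirected graphs~\cite{GRST21}. They are also known for small global minimum cuts~\cite{EHLZ26}, which is a different problem. We know of no earlier subpolynomial bound for exact $s$-$t$ cuts of unrestricted value under both increases and decreases, even after a perturbation.

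Our result is a smoothed analysis~\cite{ST04} with a single random number. Meir and Paz~\cite{MP25} smooth dynamic problems differently, by replacing some updates with random ones. Liu et al.~\cite{LVYZ24} give approximate $s$-$t$ cuts that change little under updates, which bounds recourse but not time.

Several of our tools are borrowed. The rebalancing step of Section~\ref{sec:rebalance} is the $\ell_1$ interior point method of~\cite{CKLPPS22} with a different potential, and charging updates to such a potential is due to van den Brand, Liu, and Sidford~\cite{BLS23}. Lemma~\ref{lem:margin} is a ball-growing argument. Its closest relative is the lemma of Bernstein, Holm, and Rotenberg~\cite{BHR19} that bounds augmenting path lengths in online matching in terms of balanced server loads. Section~\ref{sec:local} adapts the growing local graph and the volume bound of~\cite{VGM16,VKG}.

\section{Balanced Flows}
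A maximum flow is a poor starting point for the next update, because the spare capacity may lie far from where it is needed. We instead keep a flow that leaves some room at every node. In this section we show that the room at a node is at least its margin, up to a logarithmic factor.

\subsection{States and Labels}
Let $M$ be a sufficiently large fixed power of $N$, and let $\zeta=1/(MN)$. A \emph{state} consists of a flow $f_{uv}=-f_{vu}$ on the edges, and a surplus $x_v$ and deficit $y_v$ at each node, with
\begin{equation}\label{eq:conserve}
\beta_v-\sum_u f_{vu}=x_v-y_v .
\end{equation}
Its \emph{slacks} are the numbers $x_v$, $y_v$, and $r_{uv}=c_{uv}+\zeta-f_{uv}$, and we require all of them to be positive. The state is \emph{balanced} if there are \emph{labels} $h_v\in(0,M)$ such that, for all nodes and arcs,
\begin{equation}\label{eq:balanced}
\tfrac12\le x_v(M-h_v)\le2,\qquad \tfrac12\le y_vh_v\le2,\qquad r_{uv}(h_u-h_v)\le2 .
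\end{equation}
Summing~\eqref{eq:conserve} over a set $S$ gives
\begin{equation}\label{eq:identity}
x(V)+F_\lambda(S)=x(V\setminus S)+y(S)+\sum_{u\in S,\,v\notin S}(r_{uv}-\zeta).
\end{equation}
We write $\gap=x(V)+\min_S F_\lambda(S)$.

\begin{lemma}\label{lem:gap}
Every state has $\gap\ge-1/M$. A balanced state has $\gap\le6N/M$, and $x(V\setminus S)+y(S)\le7N/M$ for every minimizer $S$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:identity} and $N\zeta=1/M$. For the second, average~\eqref{eq:identity} over the sets $\{v:h_v\ge a\}$ with $a$ uniform in $(0,M)$. By~\eqref{eq:balanced},
\[
M\cdot\gap\le\sum_v x_v(M-h_v)+\sum_v y_vh_v+\sum_{h_u>h_v}r_{uv}(h_u-h_v)\le6N .
\]
The third follows by applying~\eqref{eq:identity} to $S$.
\end{proof}

\subsection{Labels Are Controlled by Margins}
Ideally the label would be $M$ on the source side and $0$ on the sink side. Let $e_v$ be the largest value of $|h_v-M\chi_S(v)|$ over the minimizers $S$ of $F_\lambda$, where $\chi_S$ is the indicator of $S$. By~\eqref{eq:balanced},
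\begin{equation}\label{eq:room}
\max\{x_v,y_v\}\ge 1/(2e_v).
\end{equation}
Define $\Lambda=16(1+\log_2W)$ and $g_v=\min\{M,\Lambda/\mu_v\}$. Unlike $e_v$, the number $g_v$ does not depend on the state.

\begin{lemma}\label{lem:margin}
In a balanced state, $e_v\le g_v$ for every node $v$.
\end{lemma}
\begin{proof}
Always $e_v\le M$, so assume $\mu=\mu_v>0$. First let $\tau_v<\lambda$, so that $e_v=h_v$, and suppose that $h_v>\Lambda/\mu$. Let $S'$ be a minimizer of $F_{\tau_v}$ that omits $v$, and put $Z=V\setminus S'$. Write $c(A,B)$ for the sum of $c$ over the arcs from $A$ to $B$. For $B\subseteq Z$,
\[
0\le F_{\tau_v}(S'\cup B)-F_{\tau_v}(S')=c(B,Z\setminus B)-c(S',B)-\beta(B)-\mu\,w(B).
\]
By~\eqref{eq:conserve} we have $\beta(B)\ge-y(B)+f(B,Z\setminus B)-f(S',B)$. Also $c-f\ge-\zeta$ on every arc, and $c-f\le\zeta$ on the arcs of an edge that is not live. Therefore
\begin{equation}\label{eq:expand}
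\mu\,w(B)\le y(B)+r^{\rm live}(B,Z\setminus B)+1/M,
\end{equation}
where $r^{\rm live}$ sums $r$ over the arcs of live edges.

For $a\in[h_v/2,h_v]$ let $B_a=\{u\in Z:h_u\ge a\}$. This set contains $v$, so $w(B_a)\ge1$. By~\eqref{eq:balanced} and $16/\mu<h_v<M$,
\[
y(B_a)+1/M\le 5w(B_a)/h_v\le\mu\,w(B_a)/2 .
\]
Hence~\eqref{eq:expand} gives $\mu\,w(B_a)/2\le r^{\rm live}(B_a,Z\setminus B_a)$. Integrate this over an interval $[a_0-8/\mu,a_0]$ inside $[h_v/2,h_v]$. The left side gives at least $4w(B_{a_0})$. On the right, an arc $(u,u')$ appears only if $u\in B_{a_0-8/\mu}$, and then it contributes at most $r_{uu'}(h_u-h_{u'})\le2$. There are at most $w_u$ live edges at $u$, so
\[
w(B_{a_0-8/\mu})\ge2w(B_{a_0}).
\]
Starting from $a_0=h_v$ we can apply this $\lfloor\mu h_v/16\rfloor>\log_2W$ times. This yields a set of weight more than $W$, a contradiction.

The case $\tau_v>\lambda$ is symmetric. Reverse all arcs, negate $b$, $\lambda$, and $f$, exchange $x$ with $y$, and replace $h$ by $M-h$. This preserves~\eqref{eq:conserve} and~\eqref{eq:balanced} and complements the minimizers. In terms of the original network, $Z$ is now a minimizer of $F_{\tau_v}$ that contains $v$.
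\end{proof}

We will use randomness through the following estimate. Suppose $\lambda$ has density at most $1/\sigma$, with $\sigma\le N^{O(1)}$, and $\tau_v$ is fixed. Then
\begin{equation}\label{eq:average}
\mathbb{E}\,g_v=\int_0^M\Pr[\mu_v<\Lambda/a]\,da\le\int_0^M\min\Big\{1,\frac{2\Lambda}{\sigma a}\Big\}\,da=O\Big(\frac{\log^2N}{\sigma}\Big).
\end{equation}

\section{The Warm-Start Procedure}
We now keep a state balanced while the network changes. Each update is fed in gradually and is absorbed by the larger slack at each node involved. Progress is measured by the potential
\[
\Psi=M\cdot\gap+\sum_{\text{slacks }z}\psi(z),\qquad \psi(z)=-\ln z+\frac{\zeta}{100z}.
\]
The last term of $\psi$ only serves to keep the numbers in range. Every slack is at most $\gap+N^{O(1)}$, and there are at most $4N$ slacks, so
\begin{equation}\label{eq:psilower}
\Psi\ge\frac M2\max\{\gap,0\}+\sum_z\frac{\zeta}{100z}-O(N\log N).
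\end{equation}
In particular, while $\Psi\le N^{O(1)}$, all slacks lie between $N^{-O(1)}$ and $N^{O(1)}$.

\subsection{Rebalancing}\label{sec:rebalance}
Add a root $o$ to the network. Regard $x_v$ as the flow on an edge $(v,o)$ and $y_v$ as the flow on an edge $(o,v)$. Adding a circulation then preserves~\eqref{eq:conserve}. We give this graph to the data structure of Theorem~\ref{thm:solver}.

To \emph{refresh} an edge is to read the current value of each of its slacks $z$ and store it as an estimate $\tilde z$. With $\ell(z)=-\psi'(z)=1/z+\zeta/(100z^2)$, we then set its length and gradient as follows.
\[
\begin{array}{c|ccc}
\text{edge}&(v,o)&(o,v)&(u,v)\\\hline
\text{length}&\ell(\tilde x_v)&\ell(\tilde y_v)&\ell(\tilde r_{uv})+\ell(\tilde r_{vu})\\
\text{gradient}&M-\ell(\tilde x_v)&-\ell(\tilde y_v)&\ell(\tilde r_{uv})-\ell(\tilde r_{vu})
\end{array}
\]
The procedure \alg{Rebalance} calls \alg{ApplyCycle} and refreshes the reported edges, and repeats until it receives a certificate.

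An edge with slack $z$ has length at least $1/\tilde z$. So the circulations added since its last refresh have moved $z$ by at most $\delta\tilde z$, and the one currently being added moves it by at most another $\delta\tilde z$. We will allow updates to move it by at most $\delta\tilde z$ as well. Thus at all moments
\begin{equation}\label{eq:estimates}
|z-\tilde z|\le3\delta\tilde z\le0.03\,\tilde z .
\end{equation}

\begin{lemma}\label{lem:rebalance}
Each circulation added by \alg{Rebalance} lowers $\Psi$ by at least $\kappa\delta/2$. When \alg{Rebalance} ends, there are labels for which every state satisfying~\eqref{eq:estimates} is balanced, and every such state has $\ell(z)\le2/z$ for all its slacks.
\end{lemma}
\begin{proof}
The gradients in the table are the partial derivatives of $\Psi$ at the estimates. By~\eqref{eq:estimates}, $|\ell(z)-\ell(\tilde z)|\le7\delta\,\ell(\tilde z)$ along the whole step. So $\Psi$ changes by at most $\gamma^Tq+7\delta\|q\|_\ell\le-\kappa\delta+7\delta^2\le-\kappa\delta/2$.

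The certificate says that there is no negative cycle when traversing $e$ forwards or backwards costs $\pm\gamma_e+\ell_e/10$. Hence there are numbers $h_v$, with $h_o=0$, such that $|\gamma_e-(h_u-h_v)|\le\ell_e/10$ for every edge $e=(u,v)$. This gives, for all nodes and arcs,
\[
\frac{M-h_v}{\ell(\tilde x_v)},\ \frac{h_v}{\ell(\tilde y_v)}\in[0.9,1.1],\qquad
h_u-h_v\le1.1\,\ell(\tilde r_{uv})-0.9\,\ell(\tilde r_{vu}).
\]
It follows that $0<h_v<M$ and $\tilde x_v,\tilde y_v\ge0.9/M$. The two estimates on an edge sum to at least $2\zeta$, so we may assume $\tilde r_{uv}\ge\zeta$. Then $0.9/\tilde r_{vu}\le M+1.1\,\ell(\zeta)\le2.2/\zeta$. Every estimate is therefore at least $\zeta/3$, and $1\le\tilde z\,\ell(\tilde z)\le1.03$. Together with~\eqref{eq:estimates} and the last display, this implies~\eqref{eq:balanced} and $\ell(z)\le2/z$.
\end{proof}

To initialize, take $f=0$, $x_v=1+\max\{\beta_v,0\}$, and $y_v=x_v-\beta_v$. Keep $\zeta$ fixed, but replace $M$ by $M'=2^{-j}M\le1/x(V)$ with $j=O(\log N)$. Then $\Psi=O(N\log N)$. Lemma~\ref{lem:rebalance}, the bound~\eqref{eq:psilower}, and the upper bound on $\gap$ in Lemma~\ref{lem:gap} hold for $M'$ with the same proofs. Call \alg{Rebalance}, and then repeatedly double $M'$ and call it again until $M'=M$. Each doubling raises $\Psi$ by at most $6N$, so this takes time $N^{1+o(1)}$ and ends with $\Psi=O(N\log N)$.

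\subsection{Following an Update}
The \emph{carrier} of a node is whichever of $x_v,y_v$ has the larger estimate. During an update of $c_{uv}$, the carrier of that edge is whichever of $r_{uv},r_{vu}$ has the larger estimate. Ties are broken arbitrarily. As $t$ advances, the carriers are the only slacks that move. If the edge carrier is $r_{uv}$ we hold $f_{uv}$ fixed. If it is $r_{vu}$ we move $f_{uv}$ together with $c_{uv}$. The carrier of each node moves so as to preserve~\eqref{eq:conserve}.

An \emph{event} occurs when updates have moved some slack $z$ through a total distance of $\delta\tilde z$ since its last refresh. Algorithm~\ref{alg:follow} gives the procedure.

\begin{algorithm}[ht]
\caption{Following the $i$th update}\label{alg:follow}
\begin{algorithmic}
\IF{the update concerns a new edge}
\STATE add the edge with zero flow, and call \alg{Rebalance}
\ENDIF
\WHILE{$t<i$}
\STATE advance $t$, moving the carriers, until an event occurs or $t=i$
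\STATE refresh every edge at which an event occurred, and call \alg{Rebalance}
\ENDWHILE
\STATE \textbf{Maintain:} $\tilde S=\{v:\text{the carrier of $v$ is }x_v\}$
\end{algorithmic}
\end{algorithm}

Each slack is stored as a term from the circulation plus an offset. A node or arc update moves $O(1)$ offsets. A shift moves the carrier of every node $v$, at $w_v$ times the speed of $\lambda$. We therefore store the offsets as affine functions of $\lambda$, and keep the nodes in a priority queue keyed by the total distance $\lambda$ will have traveled at their next event. Each refresh, and each step of a node or arc update, alters $O(1)$ of these records. So the next event, the value $x(V)$, and sums such as $\beta(\tilde S)$ are available in amortized time $N^{o(1)}$.

The next lemma bounds the running time for any sequence of updates. Primes denote derivatives in $t$, and $e_v$ refers to the labels from the latest call to \alg{Rebalance}.

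\begin{lemma}\label{lem:cost}
The total time of Algorithm~\ref{alg:follow} over all updates is $N^{o(1)}\big(N+\int J\,dt\big)$, where
\[
J=\sum_v|\beta_v'|\,e_v+\sum_{(u,v)}|c_{uv}'|\,(e_u+e_v).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rebalance} the state is balanced whenever $t$ advances. Let $I=\sum_z|z'|/z$.

\paragraph{Counting Events.}
The carrier of a node $v$ is at least $\max\{x_v,y_v\}/2\ge1/(4e_v)$, by~\eqref{eq:estimates} and~\eqref{eq:room}. Its speed is at most $|\beta'_v|$, plus $|c'|$ if $v$ is an endpoint of the updated arc. So the nodes contribute at most $4J$ to $I$. An edge carrier has speed $|c'_{uv}|$ and is at least $(r_{uv}+r_{vu})/3=(c_{uv}+c_{vu}+2\zeta)/3$. Its contribution integrates to $O(\log N)$ over one update. Hence
\[
\int I\,dt\le4\int J\,dt+O(N\log N).
\]
Each event accounts for at least $\delta/2$ of this integral.

\paragraph{Counting Circulations.}
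At all but finitely many times, some fixed set $S$ is a minimizer throughout a neighborhood of $t$. Then $\gap'$ is the sum of $z'$ over the carriers on the right side of~\eqref{eq:identity}. For these carriers, \eqref{eq:balanced} gives
\begin{align*}
M&=(M-h_v)+h_v\le2/x_v+e_v&&(v\notin S),\\
M&=h_v+(M-h_v)\le2/y_v+e_v&&(v\in S),\\
M&=(h_u-h_v)+(M-h_u)+h_v\le2/r_{uv}+e_u+e_v&&(u\in S,\ v\notin S).
\end{align*}
Multiplying by $|z'|$ and summing, we get $M\cdot\gap'\le2I+2J$. Since $|\psi'(z)|\le2/z$, it follows that $\Psi'\le4I+2J$. A new edge raises $\Psi$ by $O(\log N)$. The total increase of $\Psi$ is thus $O(N\log N+\int J\,dt)$.

As $e_v\le M$, the potential stays below $N^{O(1)}$, so the lengths and gradients stay in the range required by Theorem~\ref{thm:solver}. By~\eqref{eq:psilower} and Lemma~\ref{lem:rebalance}, the number of circulations is at most $N^{o(1)}(N+\int J\,dt)$. Each update, event, and circulation costs amortized time $N^{o(1)}$.
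\end{proof}

\subsection{Exact Cuts at a Random Parameter}\label{sec:exact}
Call a node \emph{doubtful} if both of its estimates are at most $M^{-1/2}$. We keep a count of such nodes. Suppose there are none at the end of an update. For any $S\ne\tilde S$, some node carrier appears on the right side of~\eqref{eq:identity}, so by Lemma~\ref{lem:gap},
\begin{equation}\label{eq:unique}
F_\lambda(S)-\min F_\lambda\ge0.97M^{-1/2}-7N/M\ge M^{-1/2}/2 .
\end{equation}
Thus $\tilde S$ is the unique minimizer. Moreover $\cut(\tilde S)=\beta(\tilde S)-x(V)+\gap$ is an integer, so we obtain it by rounding $\beta(\tilde S)-x(V)$. If some node is doubtful, we answer by solving the current instance from scratch in time $O(N^3)$, and leave the state as it is. A doubtful node has $e_v\ge M^{1/2}/3$ by~\eqref{eq:room}.

The \emph{size} of an arc update is the absolute change in the capacity. The size of a node update is the largest absolute change in $\beta_v$ over the possible values of $\lambda$.

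\begin{theorem}\label{thm:main}
Let a network undergo an oblivious sequence of node and arc updates of total size $D$. Let $\lambda$ be drawn once, uniformly from an interval of length $\sigma\ge N^{-O(1)}$. Then an exact minimizer of $F_\lambda$ and its value can be maintained explicitly in expected total time
\[
N^{o(1)}\,(N+D/\sigma).
\]
The algorithm is deterministic given $\lambda$, and its answers are correct for every $\lambda$.
\end{theorem}
\begin{proof}
Correctness was shown above. For each real $t$, the thresholds at time $t$ do not depend on $\lambda$. By Lemma~\ref{lem:margin} and~\eqref{eq:average}, $\mathbb{E}\,e_v(t)=O(\log^2N/\sigma)$ for every $v$ and $t$. Integrating over $t$ gives $\mathbb{E}\int J\,dt=O(D\log^2N/\sigma)$, and we apply Lemma~\ref{lem:cost}.

A doubtful node has $g_v\ge M^{1/2}/3$ and hence $\mu_v\le M^{-1/3}$. After a given update, such a node exists with probability at most $2NM^{-1/3}/\sigma$. Since $M$ is a large power of $N$, the expected total time spent solving from scratch is $O(1)$.
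\end{proof}

If the network never has more than $m$ nodes and live edges, and its numbers and $1/\sigma$ are at most $m^{O(1)}$, we can restart with the same $\lambda$ after every $m$ updates. This gives the amortized bound $m^{o(1)}(1+\Delta/\sigma)$ stated in the introduction. We end the section by showing that the bound is essentially tight.

\begin{theorem}\label{thm:lower}
Assume the OMv conjecture and fix $\eta>0$. The term $D/\sigma$ in Theorem~\ref{thm:main} cannot be replaced by $D/\sigma^{1-\eta}$. For the fixed parameter $\lambda=0$, no algorithm has total time $O((N+D)^{3/2-\eta})$. Both statements hold even if only the minimum value is reported.
\end{theorem}
\begin{proof}
Given a $0/1$ matrix $A$ of order $n$ and $n$ pairs of $0/1$ vectors $(u,v)$ arriving online, deciding for each pair whether $u^TAv=0$ takes time $n^{3-o(1)}$ under the conjecture~\cite{HKNS15}. Create a node of weight $n$ for each row and each column, and a unit arc from row $i$ to column $j$ when $A_{ij}=1$. For a pair $(u,v)$, give row $i$ supply $2u_i-1$ and column $j$ supply $1-2v_j$. For $0\le\lambda\le1/(2n)$, every $\beta$ is nonzero and has the sign of its supply. The set $P$ of nodes with positive supply has $\cut(P)=u^TAv$. So $\min F_\lambda=-\beta(P)$ if and only if $u^TAv=0$. Here $N$ and $D$ are $O(n^2)$, and we may take $\sigma=1/(2n)$.
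\end{proof}

\section{The Strongly-Local Procedure}\label{sec:local}
In clustering, most of the graph is far from the seeds and should never be read. We combine Algorithm~\ref{alg:follow} with a growing local graph. The order in which this graph grows depends on $\lambda$, so its growth is not an oblivious sequence of updates. We deal with this by expanding a node well before it can join the source side, and by bounding the labels in terms of margins in the whole network.

In this section the network may be arbitrarily large. Capacities are at most $1$, supplies are nonnegative and initially zero, and $\lambda\in[\lambda_0,1]$ at all times for some $\lambda_0>0$. Let $D'$ bound both the number of updates and the total absolute change they make to $b$, $w$, and $c$. We take any $N\ge5D'/\lambda_0$, and $W=N^2$.

A minimizer $S$ of $F_\lambda$ satisfies $\lambda w(S)\le b(V)\le D'$. So we may replace each weight by $\min\{w_v,N\}$ without changing the minimizers, and we do so before interpolating. Thresholds and the numbers $g_v$ refer to this truncated network. The same inequality, at the parameter $\lambda_0/2$, gives
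\begin{equation}\label{eq:active}
w(A)\le N,\qquad\text{where }A=\{v:\tau_v>\lambda_0/2\}.
\end{equation}

\paragraph{The Local Network.}
We run Algorithm~\ref{alg:follow} on a subnetwork $L$ of \emph{loaded} nodes and edges, initially empty. A node is loaded with $x_v=1/M$ and $y_v=x_v+\lambda w_v$. An edge is loaded with zero flow, together with its endpoints. Before an update we load the node or edge it concerns and call \alg{Rebalance}. Unloaded nodes therefore have zero supply.

We also keep a set $X$ of \emph{expanded} nodes. Put $H=5\Lambda/\lambda_0$. Whenever \alg{Rebalance} ends and some loaded node $u\notin X$ has $\tilde y_u<1/H$, we add one such $u$ to $X$, load all its live edges, and call \alg{Rebalance} again. Every live edge at a node of $X$ is thus loaded. Write $F^L_\lambda$ and $\cut_L$ for the objective and the cut function of $L$.

\begin{lemma}\label{lem:local}
The network $L$ never has more than $N$ nodes or $N$ edges. Whenever $t$ advances, and at the end of each update, $F_\lambda$ and $F^L_\lambda$ have the same minimizers and the same minimum, these minimizers lie in $X$, and $e_v\le g_v+6H$ for every loaded $v$. The time bound of Lemma~\ref{lem:cost} holds, with $J$ summed over $L$.
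\end{lemma}
\begin{proof}
We argue by induction over the steps of the procedure. As long as the size bound holds, $L$ is a network in the sense of Section~\ref{sec:param}, and the earlier lemmas apply to it.

\paragraph{Bounding the Size of $L$.}
Let $\theta=\lambda_0/2$. When $u$ is expanded, $y_u\le1.03/H$, so $h_u>2\Lambda/\lambda_0$. By Lemma~\ref{lem:margin} applied to $L$, the threshold of $u$ in $L$ exceeds $\theta$. So $u$ lies in a minimizer $S_1$ of $F^L_\theta$. Consider
\[
T_X(S)=\cut_L(S)-b(S)+\theta\,w(S\cap X),\qquad P=-\min_S T_X(S)\ge0 .
\]
Initially $P=0$. Loading does not raise $P$, and all updates together raise it by at most $D'$.

We claim that adding $u$ to $X$, before its edges are loaded, lowers $P$ by at least $\theta w_u$. Let $T=T_{X\cup\{u\}}$, and let $S_2$ minimize $T$. The function $T$ is submodular, and it is obtained from $F^L_\theta$ by subtracting nonnegative node weights. Hence
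\[
T(S_1\cup S_2)-T(S_2)\le T(S_1)-T(S_1\cap S_2)\le F^L_\theta(S_1)-F^L_\theta(S_1\cap S_2)\le0 .
\]
So $T$ has a minimizer containing $u$. On that set $T_X=T-\theta w_u$, which proves the claim.

The weights of the nodes at their moments of expansion therefore sum to at most $2D'/\lambda_0<N$. Each of these weights is below the truncation level, so it bounds the number of live edges at its node. Thus $L$ has at most $2D'/\lambda_0+2D'\le N$ nodes, and at most as many edges.

\paragraph{Comparing Minimizers.}
At the times in the statement, every loaded $u\notin X$ has $y_u\ge0.97/H>7N/M$ and $h_u\le3H$. By Lemma~\ref{lem:gap}, all minimizers of $F^L_\lambda$ lie in $X$, and on subsets of $X$ the two objectives agree. For any $S$ we have $F_\lambda(S)\ge F^L_\lambda(S\cap L)$, strictly if $S$ contains an unloaded node. So the minimizers and the minima coincide. This step is the argument of~\cite[Lemma 3]{VKG}.

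\paragraph{Bounding the Labels.}
We repeat the proof of Lemma~\ref{lem:margin}, taking $\tau_v$ and $Z$ from the whole network and forming the sets $B_a$ from loaded nodes. That proof uses the state only on the sets $B_a$ and their incident edges, so it is valid provided $B_a\subseteq X$. If $\tau_v<\lambda$ and $h_v>6H$, this holds because $a\ge h_v/2>3H$. If $\tau_v>\lambda$, then $Z$ is a minimizer of $F_{\tau_v}$, so it lies inside a minimizer of $F_\lambda$ and hence inside $X$. In all cases $e_v\le\max\{g_v,6H\}$.

\paragraph{Bounding the Time.}
Define $\gap$ using the minimum of $F_\lambda$ over the whole network. It is at least the gap of $L$, so~\eqref{eq:psilower} holds. It equals the gap of $L$ whenever $t$ advances, so the bounds on $I$ and $\Psi'$ are unchanged. Loading a node or an edge does not alter the whole network, and raises $\Psi$ by $O(\log N)$. This happens at most $2N$ times, and the proof of Lemma~\ref{lem:cost} goes through.
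\end{proof}

We return to a graph $G$, with $R$ initially empty. An \emph{operation} either inserts or deletes an edge, which has size $1$, or changes the role of one node $r$, which has size $d_r$. A change of role may add $r$ to $R$ or $R_s$, remove it, or set $p_r$ to any value.

\begin{theorem}\label{thm:local}
Let $\alpha,\eps\in(0,1]$ and $\sigma\in(0,1/2]$. Draw $\xi$ once, uniformly from $[0,\sigma\eps]$, and use the locality parameter $\eps-\xi$ and the penalties $p_r+\xi$. Under any oblivious sequence of operations of total size $D$, an exact minimizer of~\eqref{eq:flowseed} can be maintained explicitly, with no preprocessing of $G$, in expected total time
\[
\Big(\frac{D}{\sigma\alpha\eps}\Big)^{1+o(1)}.
\]
\end{theorem}
\begin{proof}
Give each edge two unit arcs. Put $w_v=d_v$, $\lambda=\alpha(\eps-\xi)$, and $\lambda_0=\alpha\eps/2$. With $b_v=0$ outside $R$ and $b_r=\alpha(1+p_r+\eps)d_r$ on $R$, the objective in~\eqref{eq:flowseed} is $F_\lambda$ plus a constant. A node with $b_r\ge3d_r$ has $\beta_r>d_r$ and lies in every minimizer. We may therefore cap $b_r$ at $3d_r$, and enforce a strict seed by setting $b_r=3d_r$. None of $b$, $w$, $c$ depends on $\xi$.

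A change of role is one node update. An edge insertion is two node updates followed by two arc updates, and a deletion is the reverse. So $D'=O(D)$, and we take $N=\Theta(D/(\sigma\alpha\eps))$. The density of $\lambda$ is $1/(\sigma\alpha\eps)$. By Lemma~\ref{lem:local} and~\eqref{eq:average}, $\mathbb{E}\int J\,dt=O(N\log^2N)$.

We extract the answer from $L$ as in Section~\ref{sec:exact}. A doubtful node has $g_v\ge M^{1/2}/3-6H$, so it has margin at most $M^{-1/3}$ and belongs to $A$. By~\eqref{eq:active} there are at most $N$ candidates, so the expected cost of solving from scratch is again $O(1)$.
\end{proof}

\section{Maintaining Minimum Seed-Penalized Conductance}\label{sec:ratio}
To minimize $\pi_R$ itself we must solve~\eqref{eq:flowseed} at $\alpha=\min_S\pi_R(S)$. This value is dictated by the instance, and a single operation can change it and so change every terminal capacity. Without strict seeds or penalties it is also a worst case for our method, since the empty set and the optimal set tie and every node of the cluster has margin zero. With strict seeds, we show that the optimal parameter inherits the randomness of $\eps$ and moves slowly on average.

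\begin{theorem}\label{thm:ratio}
Let $\alpha_0,\eps_0,\sigma\in(0,1/2]$, and draw $\eps=\eps_0e^{\xi}$ once, with $\xi$ uniform in $[0,\sigma]$. Consider an oblivious sequence of operations of total size $D$ in which all seeds are strict. Suppose that at all times every $S\supseteq R$ with $\vol(S)\le3\vol(R)/\eps_0$ has $\cut(S)\ge\alpha_0\vol(R)$. Then an exact minimizer of $\pi_R$ can be maintained explicitly, whenever $R\ne\emptyset$, in expected total time $D^{1+o(1)}(\sigma\alpha_0\eps_0)^{-O(1)}$.
\end{theorem}
\begin{proof}
We use the network with $w_v=d_v$, $b_r=3d_r$ on $R$, and $b_v=0$ elsewhere. It does not depend on $\eps$. Let $\lambda_0=\alpha_0\eps_0$ and $\lambda^*=\eps\min_S\pi_R(S)$. The hypothesis and $\pi_R(R)\le1$ give $\lambda^*\in[\lambda_0,1]$. For $\lambda\in[\lambda_0,1]$ define
\begin{align*}
U(\lambda)&=\min_{S\supseteq R}\big[\cut(S)+\lambda\,\vol(S\setminus R)\big]=\min F_\lambda+\beta(R),\\
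Q(\lambda)&=U(\lambda)-\lambda\,\vol(R)/\eps=\min_{S\supseteq R}\big[\cut(S)-(\lambda/\eps)\,\OR(S)\big].
\end{align*}
Then $Q(\lambda)<0$ exactly when $\lambda>\lambda^*$, and every minimizer of $\pi_R$ minimizes $F_{\lambda^*}$. A set with $\vol(S)>3\vol(R)/\eps_0$ has $\vol(S\setminus R)\ge2\vol(R)/\eps_0$, so the hypothesis also gives $U(\lambda)\ge\alpha_0\vol(R)$.

\paragraph{The Distribution of $\lambda^*$.}
Let $\rho(\lambda)=\lambda\,\vol(R)/U(\lambda)$, which does not depend on $\eps$. We have
\begin{equation}\label{eq:rho}
\lambda^*<\lambda\iff\eps<\rho(\lambda).
\end{equation}
Since $U$ is nondecreasing, $\rho(\lambda_2)/\rho(\lambda_1)\le\lambda_2/\lambda_1$ for $\lambda_1<\lambda_2$. Hence $\Pr[\lambda_1\le\lambda^*<\lambda_2]\le\ln(\lambda_2/\lambda_1)/\sigma$, and $\lambda^*$ has density at most $1/(\sigma\lambda_0)$.

\paragraph{Phases.}
A phase starts from an empty local network and a seed set of some volume $\nu$. It lasts while its operations have total size at most $\nu/4$, so that $\vol(R)\ge\nu/2$ throughout. The operation that would exceed this limit is applied to the input and starts the next phase. The phases do not depend on $\eps$, and their values $\nu$ sum to $O(D)$. There is nothing to do if $\nu=0$. Otherwise $D'=O(\nu)$ within the phase, and we take $N=\Theta(\nu/(\sigma\lambda_0))$.

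At the start of a phase we insert the seeds with $\lambda=\alpha_0\eps$ and then shift to $\lambda^*$. Each later operation is processed at the old value of $\lambda^*$, after which we shift to the new value. In both cases the parameter used for the node and arc updates has density at most $1/(\sigma\lambda_0)$. As in Theorem~\ref{thm:local}, these updates contribute $O(N\log^2N)$ to $\mathbb{E}\int J\,dt$.

\paragraph{Finding $\lambda^*$.}
We first note that
\begin{equation}\label{eq:sharp}
|Q(\lambda)|\ge\min\{\lambda_0,|\lambda-\lambda^*|\}\qquad\text{for }\lambda\in[\lambda_0,1].
\end{equation}
For $\lambda>\lambda^*$, an optimal set $S$ has $\cut(S)\ge1$ and gives $Q(\lambda)\le\cut(S)(1-\lambda/\lambda^*)\le\lambda^*-\lambda$. For $\lambda<\lambda^*$, a set with $\cut(S)\ge1$ has value at least $\cut(S)(1-\lambda/\lambda^*)\ge\lambda^*-\lambda$. A set with $\cut(S)=0$ has $\OR(S)\le-\vol(R)$ by the hypothesis, and so has value at least $\lambda_0$.

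The algorithm knows $\tilde Q=\beta(R)-x(L)-\lambda\,\vol(R)/\eps$, which is affine in $\lambda$ between events. By Lemmas~\ref{lem:gap} and~\ref{lem:local}, $|Q-\tilde Q|\le6N/M$. We shift $\lambda$ in the direction of the sign of $\tilde Q$ for as long as $|\tilde Q|>7N/M$. This moves $\lambda$ towards $\lambda^*$ without passing it, and by~\eqref{eq:sharp} it stops with $|\lambda-\lambda^*|\le13N/M$.

Suppose no node is doubtful at this point. Passing from $\lambda$ to $\lambda^*$ changes each value of $F^L$ by at most $13NW/M$. So by~\eqref{eq:unique}, $\tilde S$ is the unique minimizer of $F^L_{\lambda^*}$. Since $\tilde S\subseteq X$, it is also the unique minimizer of $F_{\lambda^*}$, and hence it minimizes $\pi_R$. If some node is doubtful, we instead run the algorithm of~\cite{VKG}, in time polynomial in $N$. This happens only if a node of $A$ has its threshold within $2M^{-1/3}$ of $\lambda^*$, so its expected cost is $O(1)$. In either case we now know $\lambda^*$ exactly, and we complete the shift to it.

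\paragraph{The Cost of Shifts.}
During a shift, $J\,dt=\sum_{v\in L}w_ve_v\,|d\lambda|$. Let $v\notin A$ be a loaded node with $k_v$ loaded edges. It is not a seed, and its margin is at least $\lambda_0/2$, so $e_v=h_v\le7H$. By~\eqref{eq:conserve}, $\lambda w_v\le y_v+2k_v$, and therefore $\lambda w_ve_v\le2+14Hk_v$. Summing, and using Lemma~\ref{lem:local} and~\eqref{eq:active} for the nodes of $A$, we obtain
\[
\sum_{v\in L}w_ve_v\le K(\lambda):=\sum_{v\in A}w_vg_v(\lambda)+\frac{CNH}{\lambda_0}
\]
for an absolute constant $C$. The function $K$ does not depend on $\eps$. By~\eqref{eq:average} and~\eqref{eq:active}, $\int_{\lambda_0}^1K\,d\lambda=O(N\log^2N/\lambda_0^2)$. This bounds the cost of the first shift of the phase.

Now consider an operation of size $\Delta$ and fix $\lambda$. By~\eqref{eq:rho}, the ensuing shift passes over $\lambda$ only if $\eps$ lies between the old and new values of $\rho(\lambda)$. The operation changes $\vol(R)\ge\nu/2$ by at most $2\Delta$, and $U(\lambda)\ge\alpha_0\nu/2$ by at most $3\Delta$. So it changes $\ln\rho(\lambda)$ by $O(\Delta/(\alpha_0\nu))$, and the shift passes over $\lambda$ with probability $O(\Delta/(\sigma\alpha_0\nu))$. Multiply by $K(\lambda)$, integrate, and sum over the operations of the phase. The shifts contribute $O(N\log^2N/(\sigma\alpha_0\lambda_0^2))$ to $\mathbb{E}\int J\,dt$.

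By Lemma~\ref{lem:local}, a phase takes expected time $\nu^{1+o(1)}(\sigma\lambda_0)^{-O(1)}$. Summing over the phases completes the proof.
\end{proof}

The hypothesis holds, for example, if every set $S$ in question has $\cut(S)\ge\alpha_0\vol(S)$. For fixed $\alpha_0$, $\eps_0$, and $\sigma$, the exact optimum is thus maintained in subpolynomial amortized time per edge update, however large the cluster is.

\section{Conclusions and Future Work}
Any fixed sequence of updates to a cut problem is easy for most values of the volume parameter. Flow-based clustering methods leave that parameter to the user, and so they admit warm starts that are exact, strongly local, and fully dynamic. Several questions remain. Theorem~\ref{thm:ratio} does not cover soft penalties, and we have not optimized its dependence on $\alpha_0$, $\eps_0$, and $\sigma$. Our time bounds are amortized, and they do not apply to a user who chooses updates after seeing earlier clusters, although the answers remain correct. Finally, it would be valuable to know whether a simple preflow method can keep enough room at each node to obtain similar bounds in practice.

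\end{document}
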